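# M-convex Functions over the Real Space Are Limits of Weighted Matroids

Claude

*Autonomous unpublished manuscript*

**— A Representation Theorem and Rates of Convergence —**

**Abstract**

M-convex functions generalize matroids with linear weights, and it has been asked repeatedly whether all of them can be built from weighted matroids. Over the integer lattice the answer is negative (Husić–Loho–Smith–Végh, 2022). We study the question for the M-convex functions over the real space introduced by Murota–Shioura (2002). We prove that a closed proper convex function is M-convex if and only if it is an epigraphical limit of matroidal functions. Up to translation, these are the value functions of linear programs over a matroid base polytope scaled by $1/k$, with prescribed sums on the classes of a partition. For an integer-valued valuated matroid, convolution with one fixed matroidal function makes all its convolution powers exactly matroidal. Measured between conjugates on a fixed cube, the error is $O(1/k)$ for a valuated matroid with rational values and $O(k^{-1/2})$ for one with real values. The limit cannot be omitted, and neither exponent can be improved, even if arbitrary submodular flow networks with finite capacities are allowed.

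**Keywords:** discrete convex analysis, M-convex function, valuated matroid, submodular flow, gross substitutes.

## 1 Introduction

A linear function is optimized over a matroid by the greedy algorithm, and discrete convex analysis grew out of the search for nonlinear functions that behave equally well. Dress–Wenzel [5] introduced valuated matroids, Murota [14, 15] developed M-convex and L-convex functions over the integer lattice, and Murota–Shioura [16] carried both notions over to the real space. In economics, discrete M-convex functions appear, up to sign and a redundant coordinate, as gross substitutes valuations [8].

Put $N=\{1,\dots,n\}$ and let $\chi_i$ be the $i$-th unit vector. Following [16], a closed proper convex function $f:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ is *M-convex* if it satisfies

**(M-EXC)** for $x,y\in\operatorname{dom}f$ and $i$ with $x(i)>y(i)$, there are $j$ with $x(j)<y(j)$ and $\alpha_0>0$ such that
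$$f(x)+f(y)\ge f(x-\alpha(\chi_i-\chi_j))+f(y+\alpha(\chi_i-\chi_j))\qquad(0\le\alpha\le\alpha_0).$$

A closed proper convex function $g$ is *L-convex* if it satisfies

**(LF1)** $g(p)+g(q)\ge g(p\wedge q)+g(p\vee q)$ for all $p,q$;

**(LF2)** for some $r\in\mathbf R$, $g(p+\lambda\mathbf 1)=g(p)+\lambda r$ for all $p$ and $\lambda$.

The main theorem of [16] is that the two classes are conjugate to each other.

These axioms tell us how to recognize an M-convex function, but not how to produce one. The standard examples come from networks and weighted matroids, and it is an old question how much of the class they account for. Frank asked in 2003 whether every valuated matroid is induced from a matroid through a weighted bipartite graph (see [9, 12]). Hatfield–Milgrom [10] asked whether endowed assignment valuations exhaust gross substitutes. Ostrovsky–Paes Leme [17] showed that they do not, and conjectured that weighted matroid rank functions suffice under merging and endowment; see also [3, 19]. Garg–Husić–Végh [9] refuted the version of Frank's question for valuations. Husić–Loho–Smith–Végh [12] settled both Frank's question and the conjecture of [17] in the negative. They found valuated matroids of rank four on 32 or more elements that are not *R-minor*, that is, not contractions of induced ones.

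We show that, over the real space, weighted matroids nevertheless generate the whole class once limits are admitted. Let $M$ be a matroid on $E$ with base polytope $\mathrm B(M)$, and let $\pi:E\to N$, $w\in\mathbf R^E$, $\kappa\in\mathbf R$, and $x_0\in\mathbf Z^n$. For a positive integer $k$, we call
$$f(x)=\kappa+\min\{\langle w,y\rangle\mid ky\in\mathrm B(M),\ \ y(\pi^{-1}(i))=x(i)+x_0(i)\ \ (i\in N)\}\tag{1.1}$$
a *matroidal function with denominator $k$*. Its conjugate is evaluated by the greedy algorithm:
$$f^\bullet(p)=\frac1k\max_{B:\text{ base of }M}\ \sum_{e\in B}\{p(\pi(e))-w(e)\}-\langle p,x_0\rangle-\kappa .\tag{1.2}$$

**Theorem 1.1.** *A closed proper convex function on $\mathbf R^n$ is*

(i) *M-convex if and only if it is an epigraphical limit of matroidal functions;*

(ii) *L-convex if and only if it is an epigraphical limit of functions of the form* (1.2).

The theorem has a quantitative form. For closed proper convex functions with bounded domains, put
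$$d_L(f,f')=\max\{|f^\bullet(p)-f'^\bullet(p)|\mid \|p\|_\infty\le L\}.$$
Equivalently, $d_L$ is the uniform distance between the Lipschitz envelopes $f\,\Box\,L\|\cdot\|_1$ and $f'\,\Box\,L\|\cdot\|_1$, where $\Box$ denotes infimal convolution. The $k$-th convolution power is $f^{\Box k}(x)=kf(x/k)$.

We say that $f$ is *of lattice type* if it is the convex extension of an M-convex function over the integer lattice with domain in $\mathbf Z^n_+$. Its *values* are those at the integer points of its domain, and its *rank* is the common value of $x(N)$ on the domain. Negatives of valuated matroids are the case of domain in $\{0,1\}^n$.

**Theorem 1.2.** *Let $f$ be of lattice type and of rank $r$, and let $L$ be a positive integer.*

(i) *Suppose that the values of $f$ are integers in an interval of length $\Omega\ge1$. There are matroidal functions $F_1,F_2,\dots$ with denominator $1$, independent of $L$, such that $F_k$ uses at most $nrk^2$ elements and*
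$$F_{k+1}=F_k\,\Box\,f\quad(k\ge\Omega),\qquad d_L(f^{\Box k},F_k)\le 2rL^2\quad(k\ge 2L).$$

(ii) *For fixed $f$ and $L$, the $d_L$-distance from $f$ to the matroidal functions with denominator $k$ is $O(k^{-1/2})$. It is $O(1/k)$ if the values of $f$ are rational.*

In economic terms, any number of identical agents with an integer substitutes valuation behave like a single weighted matroid, up to an error that does not grow with their number. After they are merged with one fixed agent, the agreement is exact. Positive and negative bids (see [2]) already express such a valuation as a formal difference of two assignment valuations, but there the subtracted part grows with the number of agents.

One may hope to avoid the limit by using real capacities and networks with internal vertices. We call the value function of a submodular flow problem with linear costs and finite capacities a *flow function*; Section 2.2 gives the precise definition.

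**Theorem 1.3.** *For each integer $s\ge0$ there is a valuated matroid $\omega$ of rank three on $3s+9$ elements, representable over a valued field and integer-valued if $s=0$, such that the convex extension $f$ of $-\omega$ has the following properties.*

(i) *Neither $f$ nor any convolution power of $f$ is a flow function.*

(ii) *For each fixed integer $L\ge5$, the $d_L$-distance from $f$ to the flow functions with denominator $k$ is $\Theta(k^{-(s+1)/(2s+1)})$. The same holds for the distance to the matroidal functions with denominator $k$.*

Taking $s=0$ and $s\to\infty$ shows that both exponents in Theorem 1.2 (ii) are best possible. The obstruction in [12] concerns exact representation with denominator one, whereas Theorem 1.3 covers real capacities and approximation with every denominator.

The proofs take place on the conjugate side. For the upper bounds, we restrict an L-convex function to a long box and average along the direction $\mathbf 1$. Encoding a function on a product of chains by a set function on levels is a standard device [1, 13], and the averaging is of Følner type. For the lower bounds, we uncross dual solutions, as is also done in [12]. We use the matroid $M(K_4)$, the classical non-gammoid behind [17], to locate the levels at which a representation stores a three-element circuit. Transporting the circuit around a closed chain of copies of $M(K_4)$ then translates these levels.

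Section 2 collects definitions and known facts. Theorems 1.1 and 1.2 are proved in Section 3, and Theorem 1.3 in Section 4.

## 2 Preliminaries

### 2.1 Notation and Definitions

We write $y(X)=\sum_{e\in X}y(e)$ and $\operatorname{osc}p=\max_ip(i)-\min_ip(i)$. The operations $\wedge,\vee$ are componentwise. The conjugate of $f$ is $f^\bullet(p)=\sup_x\{\langle p,x\rangle-f(x)\}$.

**Theorem 2.1** ([16, Th. 1.1, Prop. 3.2])**.** *A closed proper convex function $f$ is M-convex if and only if $f^\bullet$ is L-convex. In this case $x(N)$ is constant on $\operatorname{dom}f$.*

We call this constant the *rank* of $f$. It is the number $r$ in (LF2) for $f^\bullet$.

A sequence $f_m$ *converges epigraphically* to $f$ if, for each $x$, we have $\liminf f_m(x_m)\ge f(x)$ for all sequences $x_m\to x$, and $f_m(x_m)\to f(x)$ for some such sequence. For closed proper convex functions we use three facts [18, Ths. 7.58, 11.34, 7.17]:

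- This convergence is metrizable.
- We have $f_m\to f$ if and only if $f_m^\bullet\to f^\bullet$.
- If all $f_m$ and $f$ are finite, it is equivalent to pointwise convergence.

A function on $\mathbf Z^n$ with nonempty domain is M-convex if it satisfies the inequality of (M-EXC) with $\alpha=1$. Let $f$ be of lattice type. Then $f$ is M-convex over the real space, and $f^\bullet(p)$ is the maximum of $\langle p,x\rangle-f(x)$ over integer points $x$. An integer point $x\in\operatorname{dom}f$ attains this maximum if and only if
$$p(b)-p(a)\le f(x-\chi_a+\chi_b)-f(x)\qquad(a,b\in N).\tag{2.1}$$
See [15, Ch. 6] for these facts.

Let $\rho:2^E\to\mathbf R$ be submodular with $\rho(\emptyset)=0$. Its base polytope is
$$\mathrm B(\rho)=\{y\in\mathbf R^E\mid y(X)\le\rho(X)\ (X\subseteq E),\ y(E)=\rho(E)\}.$$
The Lovász extension $\hat\rho(\xi)=\max\{\langle\xi,y\rangle\mid y\in\mathrm B(\rho)\}$ is L-convex and satisfies (see [7])
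$$\hat\rho(\xi)-\hat\rho(\xi')=\int_{\mathbf R}\big[\rho(\{e\mid\xi(e)\ge\tau\})-\rho(\{e\mid\xi'(e)\ge\tau\})\big]\,d\tau.\tag{2.2}$$
We call $\rho$ a *polymatroid* if it is also nondecreasing.

### 2.2 Flow Functions and Examples

Let $\rho$ be a submodular function as above and $V\supseteq N$ a finite set. Let $\pi:E\to V$, $w\in\mathbf R^E$, and $\kappa\in\mathbf R$. Put
$$f(x)=\kappa+\min\Big\{\langle w,y\rangle\ \Big|\ y\in\mathrm B(\rho),\ \ y(\pi^{-1}(v))=\begin{cases}x(v)&(v\in N)\\0&(v\in V\setminus N)\end{cases}\Big\}.\tag{2.3}$$
If $\operatorname{dom}f\neq\emptyset$, we call $f$ a *flow function*. It has *denominator $k$* if $k\rho$ is integer-valued. The weights $w$ are arbitrary real numbers.

For $z\in\mathbf R^V$, let $z_N$ be its restriction to $N$, and put
$$G(z)=\hat\rho(z\circ\pi-w)-\kappa.\tag{2.4}$$

**Lemma 2.2.** *A flow function $f$ is M-convex, and $f^\bullet(p)=\min\{G(z)\mid z_N=p\}$.*

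*Proof.* The formula, including attainment, is linear programming duality applied to the constraints at $V\setminus N$. The function $G$ satisfies (LF1) and (LF2), and partial minimization preserves both. Since $f$ is polyhedral, Theorem 2.1 applies. ∎

**Example 2.3** (polymatroids). Let $V=N$ and let $k\rho$ be an integer-valued polymatroid. By Helgason's theorem [11], there are a matroid on a set $E'$ and a map $\phi:E'\to E$ such that $|\phi^{-1}(e)|=k\rho(\{e\})$ and $\phi^{-1}(X)$ has rank $k\rho(X)$ for all $X\subseteq E$. Give this matroid the labels $\pi\circ\phi$ and weights $w\circ\phi$. By (2.2), the function (1.1) with $x_0=\mathbf 0$ has the same conjugate as (2.3). Hence (2.3) is matroidal with denominator $k$. ∎

**Example 2.4** (networks). A fixed supply at a vertex is a base polytope on one element. An arc with finite capacity bounds is a base polytope $\{(\xi,-\xi)\mid a\le\xi\le b\}$ on two elements. Products of base polytopes are base polytopes. Thus (2.3) covers the submodular flow problem [6] with finite data. In particular, a matroidal function is a flow function with the same denominator. ∎

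**Example 2.5** (R-minor valuated matroids [12]). Take a weighted bipartite graph with sides $N\cup W$ and $U$, and a matroid on $U$. Let $\omega(X)$ be the maximum weight of a matching from $X\cup W$ onto a base. By integrality of the matroid intersection polytope, the convex extension of $-\omega$ is the value function of the fractional version of this problem. By Example 2.4, it is a flow function with denominator $1$. ∎

## 3 Approximation by Weighted Matroids

### 3.1 Polymatroids Associated with an L-convex Function

Let $g:\mathbf Z^n\to\mathbf R$ be nondecreasing and submodular, with $g(\mathbf 0)=0$ and $g(p+\mathbf 1)=g(p)+r$. For a positive integer $T$, put
$$E=N\times\{1,\dots,T\},\qquad\pi(i,\ell)=i,\qquad w(i,\ell)=\ell .$$
For $X\subseteq E$, let $u_X(i)$ be the largest $\ell$ with $(i,\ell)\in X$, or $0$ if there is none. Define
$$\rho_T(X)=g(u_X).$$
Since $u_{X\cup Y}=u_X\vee u_Y$ and $u_{X\cap Y}\le u_X\wedge u_Y$, the function $\rho_T$ is a polymatroid. We have $\rho_T(E)=rT$ and $\rho_T(\{e\})\le rT$.

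Let $F_T$ be the function (2.3) given by these data with $V=N$. Choose $\kappa$ so that $G_T=F_T^\bullet$ satisfies $G_T(\mathbf 0)=0$. We show that $G_T$ differs from $Tg$ by a quantity independent of $T$, namely
$$D(p)=\sum_{t\in\mathbf Z}\{g(p)+g(t\mathbf 1)-g(p\vee t\mathbf 1)-g(p\wedge t\mathbf 1)\}.$$
Write $\operatorname{clip}u=(u\vee\mathbf 0)\wedge T\mathbf 1$, and consider the identity
$$g(\operatorname{clip}u)=g(u\vee\mathbf 0)+g(u\wedge T\mathbf 1)-g(u).\tag{3.1}$$

**Lemma 3.1.** *Let $p\in\mathbf Z^n$.*

(i) $0\le D(p)\le r(\operatorname{osc}p)^2/2$.

(ii) *If* (3.1) *holds for all $u\in p+\mathbf Z\mathbf 1$, then $G_T(p)=Tg(p)-D(p)$. This is the case when $\operatorname{osc}p\le T$.*

*Proof.* (i): Each term of $D(p)$ is nonnegative, and it vanishes unless $\min p<t<\max p$. For such $t$ we have $g(t\mathbf 1)\le g(p\vee t\mathbf 1)$ and $p\le(p\wedge t\mathbf 1)+(\max p-t)\mathbf 1$. Hence the term is at most $r(\max p-t)$, and summation gives the bound.

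(ii): If $\operatorname{osc}u\le T$, then $u\ge\mathbf 0$ or $u\le T\mathbf 1$, and (3.1) is trivial. This proves the last assertion. It also shows that (3.1) holds on $\mathbf Z\mathbf 1$.

For $t\in\mathbf Z$ and $\tau\in(t-1,t]$, the set $X=\{(i,\ell)\mid p(i)-\ell\ge\tau\}$ has $u_X=\operatorname{clip}(p-t\mathbf 1)$. By (2.2),
$$G_T(p)=\sum_{t\in\mathbf Z}\{g(\operatorname{clip}(p-t\mathbf 1))-g(\operatorname{clip}(-t\mathbf 1))\}.$$
Put $a(t)=g(p\vee t\mathbf 1)-g(\mathbf 0\vee t\mathbf 1)$ and $b(t)=g(p\wedge t\mathbf 1)-g(\mathbf 0\wedge t\mathbf 1)$. By (3.1), the $t$-th summand equals
$$a(t)+b(t+T)-g(p)=\{b(t+T)-b(t)\}+\{a(t)+b(t)-g(p)\}.$$
We have $b(t)=0$ for all sufficiently negative $t$, and $b(t)=g(p)$ for all large $t$. So the first bracket sums to $Tg(p)$. The second sums to $-D(p)$. ∎

### 3.2 M-convex Functions over the Real Space

We first obtain an error bound that depends on $f$ only through its rank.

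**Theorem 3.2.** *Let $f$ be M-convex of rank $r$ with $\operatorname{dom}f\subseteq\mathbf R^n_+$. For $L>0$ and a positive integer $m$, there is a function $\tilde f$ of the form* (2.3), *with $V=N$ and with a polymatroid on $nm^2$ elements, such that $d_L(f,\tilde f)\le3rL/m$.*

*Proof.* The domain of $f$ lies in the simplex $\{x\ge\mathbf 0\mid x(N)=r\}$. Hence $f^\bullet$ is finite, nondecreasing, and $r$-Lipschitz for $\|\cdot\|_\infty$. It is L-convex by Theorem 2.1. Adding a constant, we may assume $f^\bullet(\mathbf 0)=0$.

Put $\delta=L/m$ and $T=m^2$, and apply Section 3.1 to $g(p)=f^\bullet(\delta p)/\delta$. Let $\tilde f$ be given by $\rho_T/T$ and the weights $\delta w$, with the constant chosen so that $\tilde f^\bullet(\delta p)=(\delta/T)G_T(p)$. For integer $p$ with $\|p\|_\infty\le m$ and $m\ge2$, we have $\operatorname{osc}p\le2m\le T$. Lemma 3.1 gives
$$|f^\bullet(\delta p)-\tilde f^\bullet(\delta p)|=(\delta/T)D(p)\le2r\delta .$$
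Both conjugates are $r$-Lipschitz, and every point of $[-L,L]^n$ is within $\delta/2$ of such a point $\delta p$. Hence $d_L(f,\tilde f)\le3r\delta$. For $m=1$, the Lipschitz property and agreement at $\mathbf 0$ already give $d_L(f,\tilde f)\le2rL$. ∎

*Proof of Theorem 1.1.* Part (ii) follows from (i) by conjugation, so we prove (i).

Let $f$ be M-convex. For large integers $m$, its restriction to $[-m,m]^n$ is M-convex, because a small exchange between $x$ and $y$ stays between $x\wedge y$ and $x\vee y$. These restrictions converge epigraphically to $f$. By metrizability we may therefore assume that $\operatorname{dom}f$ is bounded. After an integer translation it lies in $\mathbf R^n_+$.

Take $\tilde f$ from Theorem 3.2. The polymatroids on a fixed ground set form a rational polyhedral cone, so the rational ones are dense among them. By (2.2), a small change of the polymatroid changes $\tilde f$ only slightly in $d_L$. By Example 2.3, a rational polymatroid gives a matroidal function. Thus there are matroidal functions $f_m$ with $d_m(f,f_m)\le1/m$. Their conjugates converge pointwise to the finite function $f^\bullet$, and so $f_m\to f$ epigraphically.

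Conversely, let $f$ be the epigraphical limit of matroidal functions $f_m$ of ranks $r_m$. By Lemma 2.2 the functions $f_m^\bullet$ are L-convex, and they converge epigraphically to $f^\bullet$. For $p,q\in\operatorname{dom}f^\bullet$, choose $p_m\to p$ and $q_m\to q$ with $f_m^\bullet(p_m)\to f^\bullet(p)$ and $f_m^\bullet(q_m)\to f^\bullet(q)$. Then
$$f^\bullet(p)+f^\bullet(q)\ge\liminf\{f_m^\bullet(p_m\wedge q_m)+f_m^\bullet(p_m\vee q_m)\}\ge f^\bullet(p\wedge q)+f^\bullet(p\vee q).$$
Every $x\in\operatorname{dom}f$ is a limit of points of $\operatorname{dom}f_m$, so $x(N)=\lim r_m$ is independent of $x$. This gives (LF2) for $f^\bullet$. By Theorem 2.1, $f$ is M-convex. ∎

### 3.3 M-convex Functions over the Integer Lattice

*Proof of Theorem 1.2* (i). We may assume $\min f=0$. Apply Section 3.1 with $T=k$ to the restriction of $g=f^\bullet$ to $\mathbf Z^n$. This restriction is integer-valued. By Example 2.3, $F_k$ is matroidal with denominator $1$ and uses at most $nrk^2$ elements.

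Consider the arrangement of the hyperplanes $p(i)-p(j)\in\mathbf Z$. By (2.1), $g$ is affine on each closed cell. So is $G_k$, because the order of the numbers $p(i)-\ell$ is constant on an open cell. Every $p$ is the average of the integer points $\lfloor p+\lambda\mathbf 1\rfloor$ over $\lambda\in[0,1)$. These points belong to every closed cell containing $p$, and to $[-L,L]^n$ if $p$ does. It therefore suffices to compare $g$ and $G_k$ at integer points.

For $k\ge2L$, Lemma 3.1 now gives $|kg-G_k|\le2rL^2$ on $[-L,L]^n$. This is the asserted bound.

**Claim.** If $p\in\mathbf Z^n$ and $p(i)-p(j)\ge\Omega+1$, then
$$g(p+\chi_i+\chi_j)-g(p+\chi_i)-g(p+\chi_j)+g(p)=0 .$$

[Proof of Claim] Let $x$ be an integer maximizer at the center $p+(\chi_i+\chi_j)/2$ of this square. We check (2.1) at each corner $q$. Each right-hand side of (2.1) is $+\infty$ or an integer in $[-\Omega,\Omega]$.

If $\{a,b\}\ne\{i,j\}$, then $q(b)-q(a)$ is at most the ceiling of its value at the center, so the inequality holds. The inequality for $q(j)-q(i)$ holds because $q(j)-q(i)\le-\Omega$. The upper bound on $q(i)-q(j)$ is $+\infty$, because it is valid at the center. Thus $x$ is a maximizer at all four corners. [End of Claim]

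Let $T\ge\Omega$ and $u\in\mathbf Z^n$. Starting from $u\wedge T\mathbf 1$, we reach $u$ by raising the coordinates $i$ with $u(i)>T$. We reach $\operatorname{clip}u$ by raising the coordinates $j$ with $u(j)<0$, and $u\vee\mathbf 0$ by doing both. Hence
$$g(u\vee\mathbf 0)-g(u)-g(\operatorname{clip}u)+g(u\wedge T\mathbf 1)$$
telescopes into mixed differences as in the Claim, with $p(i)\ge T$ and $p(j)\le-1$. So (3.1) holds for all $u$.

By Lemma 3.1, $G_k=kg-D$ on $\mathbf Z^n$ for every $k\ge\Omega$. Therefore $G_{k+1}=G_k+g$ on $\mathbf R^n$, which is the conjugate form of $F_{k+1}=F_k\,\Box\,f$. ∎

**Lemma 3.3.** *Let $f,f'$ be of lattice type with the same domain and of rank $r$. Suppose that their values differ by at most $\zeta$, and that the values of $f'$ lie in $(1/m)\mathbf Z$. For positive integers $L$ and $k\ge2mL$, there is a matroidal function $\tilde f$ with denominator $k$ such that*
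$$d_L(f,\tilde f)\le\zeta+2rmL^2/k .$$

*Proof.* Apply Theorem 1.2 (i) to $mf'$, and put $\tilde f(x)=F_k(kx)/(km)$. Then
$$d_L(f',\tilde f)=d_{mL}((mf')^{\Box k},F_k)/(km)\le2rmL^2/k,$$
while $d_L(f,f')\le\zeta$. ∎

*Proof of Theorem 1.2* (ii). For rational values, take $f'=f$ in Lemma 3.3.

In general, fix for each triple $(x,y,i)$ in the discrete exchange axiom an index $j$ that works for $f$. The resulting finitely many inequalities define a rational polyhedral cone of M-convex functions containing $f$. Hence, on integer points, $f=\sum_l\lambda_lf_l$ with $\lambda_l\ge0$ and with integer-valued $f_l$ in this cone. The function $f'=\sum_l\lfloor m\lambda_l\rfloor f_l/m$ lies in the cone and differs from $f$ by $O(1/m)$. Apply Lemma 3.3 with $m=\lceil\sqrt k\,\rceil$. ∎

## 4 Necessity of the Limit and Lower Bounds

This section is devoted to Theorem 1.3.

### 4.1 Definition of the Valuated Matroids

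Let $K$ be the field of fractions of the ring of finite sums $\sum a_\lambda t^\lambda$ with $a_\lambda\in\mathbf Q$ and $\lambda\in\mathbf R$. Let $\deg$ be the degree in $t$, and let $A=\{a\in K\mid\deg a\le0\}$. Put
$$H=\{h_0,\dots,h_s\}\subseteq[1,2),\qquad h_l=2^{l/(s+1)} .$$

Let $e_1,e_2,e_3$ be the standard basis of $K^3$. The vectors $v_i$ $(i\in N)$, where $n=3s+9$, are
$$e_1,\quad e_2,\quad e_3,\quad e_1+e_2,\quad e_2+e_3,\quad e_1+e_2+e_3$$
and, for each $h\in H$,
$$e_1+t^{-h}e_3,\qquad e_1+t^{-h}(e_2+e_3),\qquad e_1+e_2+t^{-h}e_3 .$$
The function $\omega(B)=\deg\det(v_i\mid i\in B)$ on three-element sets is a valuated matroid [5]. Its finite values lie in $\sum_l\mathbf Zh_l$. Let $f$ be the convex extension of $-\omega$, and put
$$g(p)=f^\bullet(p)=\max_B\{p(B)+\omega(B)\}.$$

By a *module* we mean a finitely generated $A$-submodule $\Lambda$ of $K^3$ that spans $K^3$. Let $\deg\Lambda$ be the largest degree of a determinant of three vectors of $\Lambda$. The maximum may be taken over any generating set. Hence
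$$g(p)=\deg\Lambda(p),\qquad\text{where }\ \Lambda(p)=\sum_it^{p(i)}Av_i .$$
Since $A$ is a valuation ring, any two modules are diagonal in a common basis (Smith normal form). Consequently
$$\deg\Lambda+\deg\Lambda'=\deg(\Lambda\cap\Lambda')+\deg(\Lambda+\Lambda').$$

Put $p_\Lambda(i)=\max\{\lambda\mid t^\lambda v_i\in\Lambda\}$. Then $p_{\Lambda\cap\Lambda'}=p_\Lambda\wedge p_{\Lambda'}$ and $\Lambda(p\vee q)=\Lambda(p)+\Lambda(q)$. Call $\Lambda$ *admissible* if it is generated by vectors of the form $t^\lambda v_i$. In that case $\Lambda(p_\Lambda)=\Lambda$.

Call $p,q$ a *modular pair* if (LF1) holds for $g$ with equality. Comparable vectors form a modular pair. The preceding formulas give:

(4.1) If $\Lambda$, $\Lambda'$ and $\Lambda\cap\Lambda'$ are admissible, then $p_\Lambda,p_{\Lambda'}$ is a modular pair.

Fix $h\in H$. Extend $e_1,e_2,e_3$ to a sequence $(e_j)_{j\in\mathbf Z}$ by $e_{j+3}=t^he_j$. For $1\le b-a\le3$ put $e_{ab}=e_{a+1}+\dots+e_b$. The nine vectors $e_{ab}$ with $b\in\{1,2,3\}$ are among the $v_i$, so every $e_{ab}$ has the form $t^\lambda v_i$. The six vectors with $j\le a<b\le j+3$ represent the graphic matroid of the complete graph on $\{j,\dots,j+3\}$.

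For $\alpha\in[0,3]$, $j\in\{0,1,2,3\}$ and $I\subseteq\{j,\dots,j+3\}$, define
$$U_j=Ae_{j+1}+Ae_{j+2}+Ae_{j+3},\qquad\Lambda_j(I)=U_j+t^\alpha\!\!\sum_{a,b\in I,\ a<b}\!\!Ae_{ab},\qquad[I]_j=p_{\Lambda_j(I)} .$$
These modules are admissible, and $\deg U_j=jh$.

Let $X_I$ be the $\mathbf Q$-span of the $e_{ab}$ with $a,b\in I$. Then $X_I\cap X_J=X_{I\cap J}$. Any $\mathbf Q$-basis of $X_{\{j,\dots,j+3\}}$ is an $A$-basis of $U_j$. Choosing bases adapted to the subspaces concerned, we obtain
$$[I]_j\wedge[J]_j=[I\cap J]_j,\qquad g\Big(\bigvee_l[I_l]_j\Big)=jh+\alpha\dim\sum_lX_{I_l}.\tag{4.2}$$
By (4.1), any two vectors $[I]_j,[J]_j$ form a modular pair. Finally, $p_{U_0}=\mathbf 0$ and $U_0\subseteq\Lambda_j(I)\subseteq t^5U_0$. So all these vectors lie in the cube $\Gamma=[0,5]^n$.

### 4.2 Lifts and Level Functions

Fix a flow function $\tilde f$, with data as in (2.3) and with $G$ as in (2.4). Put $\varepsilon=d_5(f,\tilde f)$.

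For $z\in\mathbf R^V$ with $z_N\in\Gamma$, put $\operatorname{ex}(z)=G(z)-g(z_N)$. By Lemma 2.2, $\operatorname{ex}(z)\ge-\varepsilon$, and each $p\in\Gamma$ equals $z_N$ for some $z$ with $\operatorname{ex}(z)\le\varepsilon$. We call $z$ a *lift* of $z_N$ if $\operatorname{ex}(z)=O(\varepsilon)$.

In each lemma below, the constants in the conclusion depend only on those in the hypothesis. Every lift we use is obtained in a bounded number of steps from vectors with $\operatorname{ex}\le\varepsilon$. Hence all the implied constants are absolute; in particular, they do not depend on $\tilde f$, $h$ or $\alpha$.

If $z$ is a lift and $z_N+\lambda\mathbf 1\in\Gamma$, then $z+\lambda\mathbf 1$ is a lift, because $G(z)-\tilde f^\bullet(z_N)$ is invariant under this translation.

For functions of $\tau\in\mathbf R$, write $\varphi\approx\psi$ if $\|\varphi-\psi\|_1=O(\varepsilon)$, and $\varphi\lesssim\psi$ if $\|\max(\varphi-\psi,0)\|_1=O(\varepsilon)$. Note that $\varphi\lesssim\psi$ and $\int\psi\le\int\varphi+O(\varepsilon)$ together imply $\varphi\approx\psi$. Put $(\theta_\lambda\varphi)(\tau)=\varphi(\tau-\lambda)$.

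The *level function* of $z$ is
$$\Phi(z)(\tau)=\rho(\{e\in E\mid z(\pi(e))-w(e)\ge\tau\}).$$
It satisfies $\Phi(z+\lambda\mathbf 1)=\theta_\lambda\Phi(z)$. If $\sum_la_l=0$, then $\sum_la_l\Phi(z_l)$ is a step function with bounded support, and by (2.2) its integral is $\sum_la_lG(z_l)$. Submodularity of $\rho$ gives
$$\sigma(z,z'):=\Phi(z)+\Phi(z')-\Phi(z\wedge z')-\Phi(z\vee z')\ge0 .$$

**Lemma 4.1.** *If $z,z'$ are lifts of a modular pair, then $z\wedge z'$ and $z\vee z'$ are lifts, and $\sigma(z,z')\approx0$.*

*Proof.* Modularity gives
$$\int\sigma(z,z')+\operatorname{ex}(z\wedge z')+\operatorname{ex}(z\vee z')=\operatorname{ex}(z)+\operatorname{ex}(z').$$
The first term on the left is nonnegative, and the other two are at least $-\varepsilon$. ∎

A triple $P=(p_1,p_2,p_3)$ in $\Gamma$ is *regular* if any two of the seven meets of its nonempty subfamilies form a modular pair. Its *defect* is
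$$\delta(P)=\sum_lg(p_l)-\sum_{l<m}g(p_l\wedge p_m)+g(p_1\wedge p_2\wedge p_3)-g(p_1\vee p_2\vee p_3).$$
A *lift* of $P$ is a triple $Z=(z_1,z_2,z_3)$ of lifts of its members. It is *full* if $z_1\vee z_2\vee z_3$ is also a lift. Define the function $\mu(Z)$ by the same expression as $\delta(P)$, with $\Phi$ and $z_l$ in place of $g$ and $p_l$. It is symmetric in $z_1,z_2,z_3$, and it records the levels at which the defect is stored.

**Lemma 4.2.** *For a lift $Z$ of a regular triple $P$,*
$$\mu(Z)\approx\sigma(z_1\vee z_2,z_3),\qquad\int\mu(Z)=\delta(P)-\operatorname{ex}(z_1\vee z_2\vee z_3)+O(\varepsilon).$$
*Hence $\int\mu(Z)\le\delta(P)+O(\varepsilon)$, and $Z$ is full if and only if $\int\mu(Z)=\delta(P)+O(\varepsilon)$. If $\delta(P)=0$, then $Z$ is full.*

*Proof.* By distributivity,
$$\mu(Z)=\sigma(z_1\vee z_2,z_3)+\sigma(z_1,z_2)-\sigma(z_1\wedge z_3,z_2\wedge z_3).$$
By Lemma 4.1, all seven meets are lifts and the last two terms are $\approx0$. This proves both formulas. The remaining statements follow from $\operatorname{ex}\ge-\varepsilon$ and $\sigma\ge0$. ∎

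Let $P,P'$ be triples with $p_l\le p'_l$ for all $l$. Replace $p_1,p_2,p_3$ by $p_1',p_2',p_3'$, one at a time and in this order. We write $P\preceq P'$ if the following hold:

- All four triples that occur are regular.
- When $p_l$ is replaced, $p_l$ and $(q\vee q')\wedge p_l'$ form a modular pair, where $q,q'$ are the other two members at that moment.

The second condition is automatic when $p_l=p_l'$. In particular $P\preceq P$ for every regular $P$.

**Lemma 4.3.** *Suppose that $P\preceq P'$, $\delta(P)=\delta(P')$, and $Z$ is a full lift of $P$. Then $P'$ has a full lift, and $\mu(Z')\approx\mu(Z)$ for every full lift $Z'$ of $P'$.*

*Proof.* We first prove a monotonicity property.

**Claim.** If $Y\le Y'$ are lifts of triples related by $\preceq$, then $\mu(Y)\lesssim\mu(Y')$.

[Proof of Claim] It suffices to treat one replacement. By symmetry, write it as $(y_1,y_2,y)\to(y_1,y_2,y')$ with $y\le y'$, and put $a=y_1\vee y_2$. Since $(a\vee y)\wedge y'=(a\wedge y')\vee y$, expansion gives
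$$\sigma(a,y')-\sigma(a,y)=\sigma(a\vee y,y')-\sigma(a\wedge y',y).$$
The vector $a\wedge y'=(y_1\wedge y')\vee(y_2\wedge y')$ is a lift by regularity and Lemma 4.1. By the definition of $\preceq$ and Lemma 4.1, $\sigma(a\wedge y',y)\approx0$. Therefore $\sigma(a,y)\lesssim\sigma(a,y')$, and Lemma 4.2 gives the assertion. [End of Claim]

Let $Z'$ be any lift of $P'$. By Lemma 4.1, the componentwise join $Z''=Z\vee Z'$ is a lift of $P'$. The Claim gives $\mu(Z)\lesssim\mu(Z'')$ and $\mu(Z')\lesssim\mu(Z'')$. By Lemma 4.2,
$$\int\mu(Z'')\le\delta(P')+O(\varepsilon)=\int\mu(Z)+O(\varepsilon).$$
Hence $\mu(Z'')\approx\mu(Z)$, and $Z''$ is full. If $Z'$ is full, the same argument gives $\mu(Z'')\approx\mu(Z')$. ∎

### 4.3 Translation Invariance and Additivity

For distinct $a,b,c\in\{j,\dots,j+3\}$, define the *triangle*
$$\Delta_j(a,b,c)=([ab]_j,[ac]_j,[bc]_j).$$
By (4.2), it is regular with defect $\alpha$. We write $\Delta^\alpha=\Delta_0(0,1,2)$; this triple does not depend on $h$.

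**Lemma 4.4.** *Every triangle has a full lift.*

*Proof.* Let $x$ be the fourth vertex. Choose lifts $u_0,u_1,u_2,u_3$ of $[abc]_j,[abx]_j,[acx]_j,[bcx]_j$. By (4.2), the last three vectors form a regular triple with defect $6\alpha-3\alpha-3\alpha=0$. So $u=u_1\vee u_2\vee u_3$ is a lift by Lemma 4.2.

By Lemma 4.1, the vectors $u_0\wedge u_l$ $(l=1,2,3)$ form a lift of the triangle. Their join is $u_0\wedge u$. The function $g$ equals $jh+3\alpha$ at both $u_N$ and $(u_0\vee u)_N$. Hence
$$G(u_0\wedge u)\le G(u_0)+G(u)-G(u_0\vee u)\le jh+2\alpha+O(\varepsilon).$$
Since $g((u_0\wedge u)_N)=jh+2\alpha$, the join is a lift. ∎

**Lemma 4.5.** *If $Z$ is a full lift of $\Delta^\alpha$, then $\theta_h\mu(Z)\approx\mu(Z)$ for every $h\in H$.*

*Proof.* We move the triangle by two kinds of steps.

*Within one complete graph.* Let $\{a,b,c,x\}=\{j,\dots,j+3\}$ and $P'=([abx]_j,[acx]_j,[bc]_j)$. By (4.2), $\delta(P')=5\alpha-\alpha-3\alpha=\alpha$.

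We have $\Delta_j(a,b,c)\preceq P'$. Indeed, all triples of vectors $[I]_j$ are regular. The vector $(q\vee q')\wedge p_l'$ is $[\emptyset]_j$ at the first replacement and $[ax]_j$ at the second, and the third replacement is trivial. Symmetrically, $\Delta_j(x,b,c)\preceq P'$. By Lemma 4.3, full lifts of these two triangles have the same $\mu$ up to $\approx$.

*From one complete graph to the next.* For $j\le2$ we show
$$\Delta_j(j+1,j+2,j+3)\preceq\Delta_{j+1}(j+1,j+2,j+3).$$
Put $M_0=Ae_{j+2}+Ae_{j+3}$, and $M_{ab}=M_0+t^\alpha Ae_{ab}$ for the three edges $ab$ of this triangle. Any two distinct $M_{ab}$ intersect in $M_0$. The members of the two triangles come from the modules
$$Ae_{j+1}\oplus M_{ab}\qquad\text{and}\qquad t^hAe_{j+1}\oplus M_{ab},$$
respectively. Together with $U_j=Ae_{j+1}\oplus M_0$ and $U_{j+1}=t^hAe_{j+1}\oplus M_0$, they form a family of admissible modules closed under intersection. By (4.1), any two of the corresponding vectors form a modular pair. At each replacement, $(q\vee q')\wedge p'_l$ is $p_{U_j}$ or $p_{U_{j+1}}$. This proves the relation. Both defects equal $\alpha$, so Lemma 4.3 applies again.

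One step of each kind leads from $\Delta_j(j,j+1,j+2)$ to $\Delta_{j+1}(j+1,j+2,j+3)$. All triangles on the way have full lifts by Lemma 4.4. After three rounds we arrive at $\Delta_3(3,4,5)$. Since $e_{j+3}=t^he_j$, this triangle is $\Delta^\alpha+h\mathbf 1$. It has the full lift $Z+h\mathbf 1$, and therefore
$$\mu(Z)\approx\mu(Z+h\mathbf 1)=\theta_h\mu(Z).\qquad∎$$

Fix a lift $o$ of $\mathbf 0$ and put $o_\alpha=o+\alpha\mathbf 1$. Operations between a triple and a vector are applied to each member.

**Lemma 4.6.** *Let $\alpha,\beta\ge0$ and $\gamma=\alpha+\beta\le3$. Let $Z$ and $Y$ be full lifts of $\Delta^\gamma$ and $\Delta^\beta$. Then $Z\wedge o_\alpha$ is a full lift of $\Delta^\alpha$, and*
$$\mu(Z)\approx\mu(Z\wedge o_\alpha)+\theta_\alpha\mu(Y).$$

*Proof.* Write $\Delta^\gamma=(p_1,p_2,p_3)$. Its pairwise meets are $\mathbf 0$. Since $\alpha\mathbf 1=p_{t^\alpha U_0}$, we have $\Delta^\gamma\wedge\alpha\mathbf 1=\Delta^\alpha$. Computing degrees gives the following table.

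| $p$ | $g(p)$ | $g(p\wedge\alpha\mathbf 1)$ | $g(p\vee\alpha\mathbf 1)$ |
|---|---|---|---|
| $\mathbf 0$ | $0$ | $0$ | $3\alpha$ |
| $p_l$ | $\gamma$ | $\alpha$ | $\gamma+2\alpha$ |
| $p_1\vee p_2\vee p_3$ | $2\gamma$ | $2\alpha$ | $2\gamma+\alpha$ |

As $g(\alpha\mathbf 1)=3\alpha$, each listed $p$ forms a modular pair with $\alpha\mathbf 1$. Apply Lemma 4.1 to $o_\alpha$ and each of the eight vectors occurring in $\mu(Z)$. It shows that $Z\wedge o_\alpha$ and $Z\vee o_\alpha$ are full lifts of $\Delta^\alpha$ and of $P=\Delta^\gamma\vee\alpha\mathbf 1$. Add the eight relations $\sigma\approx0$ with their signs in $\mu$. The terms $\Phi(o_\alpha)$ cancel, and we obtain
$$\mu(Z)\approx\mu(Z\wedge o_\alpha)+\mu(Z\vee o_\alpha).$$

Put $P'=\Delta^\beta+\alpha\mathbf 1$. The member of $P$ belonging to the edge $ab$ generates the module $\Lambda=t^\alpha U_0+t^\gamma Ae_{ab}$. The corresponding member of $P'$ is $p_\Lambda$. So $P\le P'$, and corresponding members generate the same module.

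Consider a triple that takes each member from $P$ or from $P'$. Its pairwise meets are $\alpha\mathbf 1$, and $g$ has the same values on its members and their joins as for $P'$. Thus it is regular with defect $\beta$. At each replacement, $(q\vee q')\wedge p_l'=\alpha\mathbf 1$ lies below the replaced member. Hence $P\preceq P'$, and Lemma 4.3 gives
$$\mu(Z\vee o_\alpha)\approx\mu(Y+\alpha\mathbf 1)=\theta_\alpha\mu(Y).\qquad∎$$

### 4.4 Proof of Theorem 1.3

Fix a full lift $Z$ of $\Delta^3$ and put $\mu_\alpha=\mu(Z\wedge o_\alpha)$ for $\alpha\in[0,3]$. The function $(\alpha,\tau)\mapsto\mu_\alpha(\tau)$ is bounded and Borel, with bounded support. For $h\in H$ and $\alpha,\beta\ge0$ with $\alpha+\beta\le3$, Lemmas 4.2, 4.5 and 4.6 give, with uniform constants,
$$\int\mu_\alpha=\alpha+O(\varepsilon),\qquad\theta_h\mu_\alpha\approx\mu_\alpha,\qquad\mu_{\alpha+\beta}\approx\mu_\alpha+\theta_\alpha\mu_\beta.\tag{4.3}$$

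*Proof of* (i). If $f$ is a flow function, take $\tilde f=f$, so that $\varepsilon=0$. Since $1\in H$, the function $\mu_1$ is $1$-periodic almost everywhere. It has bounded support, so it vanishes almost everywhere. This contradicts $\int\mu_1=1$. If $f^{\Box k}$ were a flow function, dividing $\rho$ and $\kappa$ by $k$ would represent $f$. ∎

For (ii), let $\|\xi\|_{\mathbf Z}$ be the distance from $\xi$ to the nearest integer. For $s\ge1$ we use two classical results [4, Chs. I, V]. By Dirichlet's theorem, for each integer $q\ge2$ there is an integer $m$ with
$$1\le m\le q^s,\qquad\max_l\|mh_l\|_{\mathbf Z}\le1/q.\tag{4.4}$$
The numbers $1,h_1,\dots,h_s$ form a basis of a real number field of degree $s+1$. By Perron's theorem, there is therefore $c_s>0$ with
$$\max_l\|mh_l\|_{\mathbf Z}\ge c_s|m|^{-1/s}\qquad(m\in\mathbf Z\setminus\{0\}).\tag{4.5}$$

Matroidal functions are flow functions, and $d_L\ge d_5$. So it suffices to prove the lower bound for flow functions and $d_5$, and the upper bound for matroidal functions.

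*Proof of the lower bound in* (ii). For $h\in H$ and $0\le\alpha\le3-h$, (4.3) gives
$$\mu_\alpha+\theta_\alpha\mu_h\approx\mu_{\alpha+h}\approx\mu_h+\theta_h\mu_\alpha\approx\mu_h+\mu_\alpha .$$
Hence $\theta_\alpha\mu_h\approx\mu_h\approx\mu_{\alpha+h}-\mu_\alpha$. Integrating in $\alpha$, once for $h$ and once for $1\in H$, we get
$$\mu_h\approx\int_0^1(\mu_{\alpha+h}-\mu_\alpha)\,d\alpha=\int_0^h(\mu_{\alpha+1}-\mu_\alpha)\,d\alpha\approx h\mu_1.$$

Now let $\tilde f$ have denominator $k$. Then $k\mu_\alpha$ is integer-valued for every $\alpha$. Put $\varphi=k\mu_1$ and $\eta=Ck\varepsilon$. For a suitable absolute constant $C$,
$$\int\varphi\ge k-\eta,\qquad\|\theta_\alpha\varphi-\varphi\|_1\le\eta\quad(0\le\alpha\le1),\qquad\int\|h\varphi(\tau)\|_{\mathbf Z}\,d\tau\le\eta\quad(h\in H).$$
We may assume $\eta\le k/6$, since otherwise $\varepsilon>1/(6C)$.

Put $\bar\varphi=\int_0^1\theta_\alpha\varphi\,d\alpha$. Then $\|\varphi-\bar\varphi\|_1\le\eta$. Also $|\bar\varphi|\le\eta$ everywhere, because $\bar\varphi(\tau)=\int_{-\infty}^\tau(\varphi-\theta_1\varphi)$. Thus $|\varphi|\le2|\varphi-\bar\varphi|$ wherever $|\varphi|>2\eta$. For $J=\{\tau\mid0<|\varphi(\tau)|\le2\eta\}$ it follows that
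$$\int_J|\varphi|\ge k-3\eta\ge k/2 .$$

In particular $J\ne\emptyset$, and integrality of $\varphi$ gives $2\eta\ge1$. Hence $\varepsilon\ge1/(2Ck)$, which settles the case $s=0$.

For $s\ge1$, (4.5) gives on $J$
$$|\varphi|\le(2\eta)^{1+1/s}|\varphi|^{-1/s}\le c_s^{-1}(2\eta)^{1+1/s}\sum_{l=1}^s\|h_l\varphi\|_{\mathbf Z}.$$
Integration yields $k/2\le c_s^{-1}s\,\eta\,(2\eta)^{1+1/s}$. So $\eta\ge c'_sk^{s/(2s+1)}$ for some $c_s'>0$, that is,
$$\varepsilon\ge(c_s'/C)\,k^{-(s+1)/(2s+1)}.\qquad∎$$

*Proof of the upper bound in* (ii). The case $s=0$ is contained in Theorem 1.2 (ii). Let $s\ge1$. On the integer points of its domain, write $f=\sum_lh_lf_l$ with integer-valued $f_l$.

The slack of each exchange inequality for $f$ is an integer combination of the $h_l$. By linear independence, either it is positive or all its coefficients vanish. Hence $\sum_lh_l'f_l$ is M-convex whenever the $h'_l$ are close enough to the $h_l$.

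For large $k$, put $q=\lceil k^{1/(2s+1)}\rceil$ and choose $m$ as in (4.4). By (4.5), $m\ge(c_sq)^s$. Let $h'_l$ be the multiple of $1/m$ nearest to $h_l$, so that $|h_l-h'_l|\le1/(mq)$. Lemma 3.3, applied to $f'=\sum_lh'_lf_l$, gives a matroidal function with denominator $k$ at distance
$$O\Big(\frac1{mq}+\frac mk\Big)=O\Big(q^{-s-1}+\frac{q^s}k\Big)=O\big(k^{-(s+1)/(2s+1)}\big).\qquad∎$$

**Remark 4.7.** The bound $\varepsilon\ge1/(2Ck)$ holds for every $k\ge1$. With $k=1$, Example 2.5 shows that $\omega$ is not a limit of R-minor valuated matroids. Thus the unbounded denominators in Theorem 1.1, which become available only over the real space, are indispensable. ∎
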